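\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand*{\tran}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\fa{\mathfrak{a}}
\def\fe{\mathfrak{e}}
\def\ff{\mathfrak{f}}
\def\fg{\mathfrak{g}}
\def\fh{\mathfrak{h}}
\def\fm{\mathfrak{m}}
\def\fp{\mathfrak{p}}
\def\fs{\mathfrak{s}}
\def\gl{\mathfrak{gl}}

\title{Finding Totally Geodesic Submanifolds in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
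\maketitle

\section{Introduction}

Suppose that points on an unknown affine subspace of Euclidean space are observed through isotropic noise. Principal Components Analysis (PCA) finds the subspace, and it does so with three advantages:
\begin{enumerate}
\item the type of the subspace need not be chosen in advance;
\item the noise may be much larger than the signal; and
\item the amounts of data and of computation are polynomial in the dimension.
\end{enumerate}
Marsland, McLachlan and Curry \cite{MMC} proposed that, for data in a Riemannian symmetric space, the affine subspaces should be replaced by the totally geodesic submanifolds. These express much more than linear relations. Among covariance matrices they describe a common block structure, a common group of symmetries, or a Kronecker factorization, each in an unknown basis.

The method of \cite{MMC} fits one congruence class of submanifolds at a time, and so requires a list of the classes. It is carried out there for spheres, for products of circles and of 2-spheres, and for one family in Grassmannians. Even with a complete list, trying each class would be slow. The $n\times n$ positive definite matrices contain a different hyperbolic plane for each nontrivial $n$-dimensional representation of $\mathfrak{sl}(2,\R)$, which gives $e^{c\sqrt n}$ classes in dimension 2 alone.

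Other methods lose at least one of (1)--(3). Principal Geodesic Analysis (PGA \cite{PGA}) can converge to the wrong submanifold (Example \ref{ex:pga}). The eigenvalue methods of \cite{TKWM} are confined to constant curvature. Lie PCA \cite{CMP} estimates the symmetries of a manifold from estimates of its tangent spaces, and LieDetect \cite{ET} rounds its output by searching the representations of a prescribed compact group. Approximate joint diagonalization \cite{HK} and block diagonalization \cite{MM} treat the submanifolds that come from associative algebras.

In this paper we show that (1)--(3) hold for all totally geodesic submanifolds of all simply connected symmetric spaces of nonpositive curvature, given samples of the noise. No classification is used. In Grassmannians the same construction finds everything but the flat factor of the submanifold, under small arbitrary perturbations, and often from a number of points that is only logarithmic in its dimension. The exception is necessary if standard lattice problems are hard.

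Section \ref{sec:sym} shows that the nonflat part of a totally geodesic submanifold is stably encoded in tensors of order four, and Section \ref{sec:alg} turns this into an algorithm. Sections \ref{sec:pos}, \ref{sec:grass} and \ref{sec:tori} treat positive definite matrices, Grassmannians and tori.

We now describe the setting and state the results. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm, and take $n\ge2$. Let $P(n)$ be the space of positive definite matrices, with the action $g\cdot X=gXg\tran$ and the invariant metric for which $d(I,e^\xi)=|\xi|$. Let $\fp$ be a Lie triple system of symmetric matrices, let $M=\exp\fp$, let $G$ be the connected matrix group with Lie algebra $\fg=\fp+[\fp,\fp]$, and let $K=G\cap O(n)$. Every simply connected symmetric space of nonpositive curvature has this form, with $n\le\dim\fg$, after its irreducible factors are rescaled.

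Totally geodesic submanifolds are always complete and connected. Each is locally the product of a flat factor and a factor with semisimple isometry group, which we call its {\em curved factor}.

\begin{definition}
Let $N\subset M$ be totally geodesic, $\kappa\ge2$ and $0<\gamma\le1$. A {\em noisy point} of $N$ is a random matrix $Y=X^{1/2}WX^{1/2}$, where $X$ and $W$ are independent and
\begin{enumerate}
\item $X\in N$ and $\kappa^{-1}I\le X\le\kappa I$;
\item at the Karcher mean $p$ of $X$, the covariance of $\log_pX$ is at least $\gamma$ on $T_pN$; and
\item $W\in M$ has a $K$-invariant law, with $\E\|W\|^8\le\kappa$ and $\E\|W^{-1}\|^{1/4}\le\kappa$.
\end{enumerate}
\end{definition}

Condition 2 is the eigenvalue gap that PGA would need if there were no noise. Condition 3 does not ask the noise to be small. For example, if $M=P(n)$ then $Y$ may be the sample covariance matrix of just $n$ Gaussian vectors with covariance $X$; condition 3 then holds with $\kappa$ polynomial in $n$.

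\begin{definition}
A totally geodesic submanifold $\hat N$ is {\em $\varepsilon$-close to $N$ at $p$} if there is a $g\in G$ with $|g-I|\le\varepsilon$ such that $g\cdot N$ and $\hat N$ have the same curved factor through $g\cdot p$, and their tangent spaces there have equal dimension and principal angles at most $\varepsilon$.
\end{definition}

In particular the curved factors are exactly congruent, and $\hat N=g\cdot N$ if $N$ has no flat factor.

\begin{theorem}\label{thm:pos}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $0<\varepsilon,\delta\le\frac12$ and $d=\lceil(n\kappa/\gamma\varepsilon\delta)^C\rceil$. The algorithm is given $\fp$, $\kappa$, $\gamma$, $\varepsilon$, $\delta$, together with $d$ independent noisy points of an arbitrary totally geodesic submanifold $N\subset M$ and $d$ independent copies of $W$. In time polynomial in $d$ it returns a totally geodesic submanifold $\hat N\subset M$ which, with probability at least $1-\delta$, is $\varepsilon$-close to $N$ at the Karcher mean of $X$.
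\end{theorem}

The output consists of a point and a Lie triple system. For $M=P(n)$, most of the conclusion survives when each covariance matrix is seen through only four vectors (Corollary \ref{cor:four}).

We identify a point of the Grassmannian $G(k,n)$ with the reflection in the corresponding $k$-plane, and take $G=SO(n)$. Every compact symmetric space is totally geodesic in a Grassmannian, up to a finite covering and a change of invariant metric. For a nonflat symmetric space $N$ let
\[
\rho(N)=\max_j\frac{\dim\mathrm{Isom}(N_j)}{\dim N_j},
\]
where the $N_j$ are the irreducible nonflat factors of its universal cover.

\begin{theorem}\label{thm:grass}
There are an absolute constant $C$ and an algorithm with the following property. Let $N\subset G(k,n)$ be compact, totally geodesic and not flat. Let $X_1,\dots,X_d$ be independent uniform points of $N$, where
\[
d\ge16\,\rho(N)\log(2n^4/\delta),
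\]
and let $\eta=(\varepsilon/n)^C$ with $0<\varepsilon\le\frac12$. With probability at least $1-\delta$, the following hold for all $Y_1,\dots,Y_d\in G(k,n)$ with $|Y_i-X_i|\le\eta$.
\begin{enumerate}
\item Given $\eta$ and the $Y_i$, the algorithm returns $g\cdot N_c$ in time polynomial in $n$ and $d$, where $N_c$ is the curved factor of $N$ through $X_1$ and $g\in SO(n)$ satisfies $|g-I|\le\varepsilon$.
\item No totally geodesic submanifold of dimension less than $\dim N_c$ passes within $\eta$ of every $Y_i$.
\end{enumerate}
\end{theorem}

Running times count operations on real numbers. As is usual for eigenvalue computations, we regard the limit of an iteration that gains one bit in polynomially many operations as known exactly, and we do not analyse rounding errors. The exponents are large and we have not tried to reduce them. The theorems concern data generated near a submanifold; they do not compute the best fit to arbitrary data.

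\section{Symmetric spaces}\label{sec:sym}

We first recall some standard facts \cite{Hel}. A totally geodesic submanifold of $P(n)$ through $I$ is $\exp\fm$, where $\fm$ is a Lie triple system of symmetric matrices. One of $G(k,n)$ through $S$ is $\{e^\xi Se^{-\xi}\colon\xi\in\fm\}$, where $\fm$ is a Lie triple system of skew matrices that anticommute with $S$. In both cases $\fh=\fm+[\fm,\fm]$ is the {\em transvection algebra} of the submanifold $N$, and that of $g\cdot N$ is $g\fh g^{-1}$. It does not depend on the base point, $N$ is an orbit of the group that it generates, and
\begin{equation}\label{eq:stable}
X\fh\tran X^{-1}=\fh\quad\text{for all }X\in N.
\end{equation}
The algebra $\fh$ is the direct sum of its centre and the semisimple algebra $\fs=[\fh,\fh]$. The curved factors of $N$ are the orbits in $N$ of the group generated by $\fs$.

The following notation is used throughout. Put $L=n\kappa/\gamma\delta$ for Theorem \ref{thm:pos} and $L=n$ for Theorem \ref{thm:grass}. We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$. The input accuracy is $\eta$, and a quantity is {\em negligible} if it is $\lesssim\eta^c$ for an absolute constant $c>0$. We take $\eta$ to be a sufficiently large fixed power of $\varepsilon/L$, so that each of the finitely many negligible bounds below is as small as required. Distances between subspaces are distances between their orthogonal projections.

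A Lie algebra of matrices is {\em self-adjoint} if it is closed under transposition. It is {\em well conditioned} if it is conjugate to a self-adjoint one by some $g\in G$ with $\|g^{\pm1}\|\lesssim1$. Inequalities written with $\lesssim$ are unaffected by such a conjugation, so we may prove them in the self-adjoint case.

\begin{lemma}\label{lem:casimir}
Let $\fh\subset\gl(n)$ be self-adjoint and let $\{e_a\}$ be an orthonormal basis of $\fs=[\fh,\fh]$.
\begin{enumerate}
\item On any space of tensors over $\R^n$, the operator $\Omega T=\sum_ae_a\tran\cdot(e_a\cdot T)$ is positive semidefinite, its kernel consists of the $\fs$-invariant tensors, and its nonzero eigenvalues are at least $n^{-3}$.
\item Every $x\in\fs$ equals $\sum_a[y_a,z_a]$ with $y_a,z_a\in\fs$ and $\sum_a|y_a||z_a|\lesssim|x|$.
\item If $\fh=\fm+[\fm,\fm]$ with $\fm$ a Lie triple system of symmetric matrices, and $x\in[\fm,\fm]$, then $y_a$ and $z_a$ may instead be taken in $\fm$.
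\end{enumerate}
\end{lemma}

\begin{proof}
We have $\langle\Omega T,T\rangle=\sum_a|e_a\cdot T|^2$. As $\{e_a\tran\}$ is the dual basis for the form $\tr xy$, the operator $\Omega$ is the Casimir operator of that form. After complexification its eigenvalue on an irreducible summand of highest weight $\lambda\ne0$ is at least $|\lambda|^2$. Some coroot $H$ has $\lambda(H)\ge1$. It belongs to an $\mathfrak{sl}(2)$-triple, so its eigenvalues on $\mathbb{C}^n$ are integers of modulus less than $n$. Hence $|\lambda|^2\ge1/\tr H^2\ge n^{-3}$.

For part 2 write $x=\sum_a[e_a\tran,[e_a,\Omega^{-1}x]]$.

In part 3 the operator $\ad x$ is skew, and each of its eigenvalues on $[\fm,\fm]$ is a sum of two of its eigenvalues on $\fm$. Therefore
\[
n^{-3}|x|^2\le\sum_a|[e_a,x]|^2\le4n^2\|\ad x|_\fm\|^2 .
\]
Up to sign, $x\mapsto\ad x|_\fm$ is the adjoint of the bracket $\fm\otimes\fm\to[\fm,\fm]$, so the bracket has a right inverse of norm $\lesssim1$.
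\end{proof}

Let $R=\mathrm{End}(\R^n\otimes\R^n)$, with the action $\xi\cdot T=[\xi\otimes I+I\otimes\xi,T]$, and let $R^\fh$ be the subspace annihilated by $\fh$. Reordering the four indices identifies $R$ isometrically and equivariantly with $\mathrm{End}(\gl(n))$. For compact Lie algebras, the fact that $R^\fh$ determines $\fh$ up to its centre is used in quantum control \cite{ZZ,ZZSB}. We need a version with polynomial bounds. It gives up the centre altogether, because near-resonances can make the centre arbitrarily ill conditioned.

\begin{lemma}\label{lem:four}
Let $\fh$ be well conditioned and $\fs=[\fh,\fh]$. There is a commutative space of matrices $Z$, commuting with $\fs$, such that for all $\xi\in\gl(n)$,
\[
\dist(\xi,\fs+Z)\lesssim\max\{|\xi\cdot T|\colon T\in R^\fh,\ |T|=1\}.
\]
\end{lemma}

\begin{proof}
Assume that $\fh$ is self-adjoint, and call the maximum $t$. Let $\mathcal C$ be the associative algebra of matrices commuting with $\fh$, let $Z$ be its centre, and let $\fe=\fs+Z$. Then $\fe$ is a self-adjoint Lie algebra containing $\fh$. Both $\fe$ and $\fe^\perp$ are invariant under $\ad\fe$, so the orthogonal projection $\Pi$ onto $\fe$ is an element of $R$ annihilated by $\fe$. So is $c\otimes I$ for each $c\in\mathcal C$.

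Let $\xi'$ be the component of $\xi$ in $\fe^\perp$. For $e\in\fe$ and $c\in\mathcal C$ we have
\[
(\xi\cdot\Pi)(e)=[\xi',e],\qquad \xi\cdot(c\otimes I)=[\xi',c]\otimes I .
\]
Thus $|[\xi',e]|\lesssim t|e|$ and $|[\xi',c]|\lesssim t|c|$. Let $P_1$ be the orthogonal projection onto the matrices commuting with $\fs$. By Lemma \ref{lem:casimir}, $|\xi'-P_1\xi'|\lesssim t$. Let $P_2$ be the average of conjugation over the compact group $\mathcal C\cap O(n)$, which spans $\mathcal C$. Then $|\xi'-P_2\xi'|\lesssim t$ as well.

The projections $P_1$ and $P_2$ commute, so $P_1P_2\xi'$ commutes with both $\fs$ and $\mathcal C$. Since $\fh\subset\fs+\mathcal C$, it lies in $Z$. As $\xi'\perp Z$, we obtain $|\xi'|\le|\xi'-P_1P_2\xi'|\lesssim t$.
\end{proof}

\section{Fourth moments}\label{sec:alg}

For a random point $X$ of $N$, in either $P(n)$ or $G(k,n)$, define a quadratic form on $R$ by
\begin{equation}\label{eq:delta}
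\Delta(T)=\min_{T'\in R}\E\,|T(X\otimes X)-(X\otimes X)T'|^2 .
\end{equation}
It depends only on the fourth moments of $X$, and plays the part of the covariance matrix in PCA. It vanishes on $R^\fh$, because $(X\otimes X)^{-1}T(X\otimes X)$ is constant on $N$ when $T\in R^\fh$. In both of our settings we will prove that
\begin{equation}\label{eq:gap}
\Delta(T)\gtrsim\dist(T,R^\fs)^2\quad\text{for all }T\in R .
\end{equation}
Given a symmetric operator $\hat\Delta$ that approximates $\Delta$, we compute three subspaces.
\begin{enumerate}
\item $E_1\subset R$ is spanned by the eigenvectors $T_1,\dots,T_r$ of $\hat\Delta$, taken orthonormal, with eigenvalue at most $\eta^{1/2}$.
\item $E_2\subset\fg$ is spanned by the right singular vectors of $\xi\mapsto(\xi\cdot T_1,\dots,\xi\cdot T_r)$ with singular value at most $\eta^{1/8}$.
\item $E_3\subset\fg$ is spanned by the left singular vectors of the bracket $E_2\otimes E_2\to\fg$ with singular value at least $\eta^{1/16}$.
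\end{enumerate}
There need be no spectral gap at the first two thresholds, so $E_1$ and $E_2$ may be unstable. The bracket removes the instability.

\begin{proposition}\label{prop:svd}
If $\fh$ is well conditioned, (\ref{eq:gap}) holds, and $\|\hat\Delta-\Delta\|\lesssim\eta$, then the distance from $E_3$ to $\fs$ is negligible.
\end{proposition}

\begin{proof}
A unit vector $T\in R^\fh$ has $|\hat\Delta T|\lesssim\eta$, so $\dist(T,E_1)\lesssim\eta^{1/2}$. A unit vector $T\in E_1$ has $\Delta(T)\lesssim\eta^{1/2}$, so $\dist(T,R^\fs)\lesssim\eta^{1/4}$.

By the second estimate, the map in step 2 has norm $\lesssim\eta^{1/4}$ on $\fs$. Hence unit vectors of $\fs$ lie within $\lesssim\eta^{1/8}$ of $E_2$. By the first estimate, $|\xi\cdot T|\lesssim\eta^{1/8}$ for unit vectors $\xi\in E_2$ and $T\in R^\fh$. Hence, by Lemma \ref{lem:four}, unit vectors of $E_2$ lie within $\lesssim\eta^{1/8}$ of $\fs+Z$.

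Let $B$ be the map in step 3 and $P$ the orthogonal projection onto $\fs$. As $[\fs+Z,\fs+Z]\subset\fs$, we have $\|B-PB\|\lesssim\eta^{1/8}$. By Lemma \ref{lem:casimir}(2), every unit vector of $\fs$ is within $\frac12$ of the image under $B$ of a tensor of norm $\lesssim1$. So $PB$ has range $\fs$ and its nonzero singular values are $\gtrsim1$. The result follows from the perturbation theory of singular subspaces.
\end{proof}

The subspace $E_3$ is not yet a Lie algebra. The next result, proved in the appendix, is a quantitative form of the rigidity of semisimple subalgebras \cite{Ric}.

\begin{proposition}\label{prop:round}
Let $\fs\subset\fg$ be semisimple and well conditioned, and let $\theta$ be an orthogonal involutive automorphism of $\fg$. Given a subspace $E$ at negligible distance from both $\fs$ and $\theta E$, one can compute in time polynomial in $L$ a $\theta$-invariant subalgebra $\hat\fs=h\fs h^{-1}$, where $h\in G$ and $|h-I|$ is negligible.
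\end{proposition}

\section{Positive definite matrices}\label{sec:pos}

In negative curvature, isotropic noise pushes the data outwards. The resulting bias does not average away.

\begin{example}\label{ex:pga}\rm
In $P(2)\simeq\R\times H^2$, let $X=\diag(e^{\pm1},1)$ with equal probabilities. Let $W$ be uniform on a small circle about $I$ in the factor $H^2$. By symmetry the Karcher mean of $Y$ is $I$. Let $y_0$ and $y_1$ be the components of $\log Y$ along $I/\sqrt2$ and $\diag(1,-1)/\sqrt2$. Then $y_0=\pm1/\sqrt2$. In polar coordinates on $H^2$ we have $y_1=r\cos\phi$, which is strictly subharmonic where it is positive. So $|\E(y_1\mid X)|>1/\sqrt2$, and $y_1$ has larger variance than $y_0$. The direction $(1,1)$ of the geodesic that carries $X$ is therefore not a principal direction for PGA.
\end{example}

We now prove Theorem \ref{thm:pos}. Half of the data is used to estimate moments, and the other half is kept for the last step. There are fewer than ten events that can fail, and each is given failure probability $\delta/10$.

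\subsection{Removing the noise}

Isotropic noise acts as a scalar on each spherical representation. This is the basis of deconvolution on symmetric spaces; see \cite{HKKR} for Wishart noise. On polynomials the scalars are automatically bounded below.

\begin{lemma}\label{lem:moments}
The moments $\E X^{\otimes j}$, $j\le4$, can be estimated to within $\eta$ using a number of samples and operations polynomial in $L/\eta$.
\end{lemma}

\begin{proof}
Split $(\R^n)^{\otimes2j}$ orthogonally into irreducible $G$-modules. This is done by repeatedly diagonalizing a nonscalar symmetric operator that commutes with $\fg$. Each summand contains at most one line of $K$-fixed vectors. Indeed, by the Iwasawa decomposition it is spanned by the $K$-orbit of a vector of highest restricted weight, and a $K$-fixed vector orthogonal to that vector is zero.

Let $Q$ be the projection onto a summand and $v=QI^{\otimes j}$. Then $QX^{\otimes j}=X^{1/2}\cdot v$ for $X\in M$, so we may assume $v\ne0$. The vector $\E\,QW^{\otimes j}$ is $K$-fixed, and hence equals $\beta v$, where
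\[
\beta=\E\frac{\langle v,W^{1/2}\cdot v\rangle}{|v|^2}\ge\E\|W^{-1}\|^{-j}\ge\kappa^{-4j}
\]
by Jensen's inequality. It follows that
\[
\E\,QY^{\otimes j}=\E\big(X^{1/2}\cdot\beta v\big)=\beta\,\E\,QX^{\otimes j}.
\]
The random variable defining $\beta$ is at most $\|W\|^j$, and $\E|Y^{\otimes j}|^2\lesssim1$. By Chebyshev's inequality we can estimate $\beta$ and $\E\,QY^{\otimes j}$ by sample means, and then divide.
\end{proof}

\subsection{Finding the curved factor}

The set $\{\kappa^{-1}I\le X\le\kappa I\}$ is geodesically convex, so it contains the Karcher mean $p$. Thus $\fh$ is well conditioned.

\begin{lemma}\label{lem:gap}
The inequality (\ref{eq:gap}) holds.
\end{lemma}

\begin{proof}
Moving $p$ to $I$ changes both sides by factors $\lesssim1$. Then $X=e^\xi$ with $\xi\in\fm$ and $\E\xi=0$. Let $a$ be the symmetric operator by which $\xi$ acts on $R$, so that $\E a=0$ and $\|a\|\lesssim1$. Let $T'$ attain the minimum in (\ref{eq:delta}), and write $T=u+w$ and $T'=u-w$. Multiplying the matrix in (\ref{eq:delta}) on both sides by $(X\otimes X)^{-1/2}$ gives
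\[
e^{-a/2}T-e^{a/2}T'=2\cosh(a/2)\big(w-\tanh(a/2)u\big).
\]
Hence $s^2:=\E|w-\tanh(a/2)u|^2\lesssim\Delta(T)$. Since $\E\langle au,w\rangle=0$,
\[
\E|au|^2\lesssim\E\langle au,\tanh(a/2)u\rangle=\E\langle au,\tanh(a/2)u-w\rangle\le s\,(\E|au|^2)^{1/2}.
\]
So $\E|au|^2\lesssim s^2$. This gives $|w|\lesssim s$, and then $\E|aT|^2\lesssim s^2$.

The covariance of $\xi$ is at least $\gamma$ on $\fm$, so $|v\cdot T|\lesssim s|v|$ for all $v\in\fm$. By Lemma \ref{lem:casimir}(3) the same holds for all $v\in\fh$. By Lemma \ref{lem:casimir}(1), $\dist(T,R^\fs)\lesssim s$.
\end{proof}

The form $\Delta$ is a Schur complement whose eliminated block is at least $\kappa^{-4}$. Lemma \ref{lem:moments} therefore provides $\hat\Delta$ with $\|\hat\Delta-\Delta\|\lesssim\eta$, and Proposition \ref{prop:svd} provides a subspace $E_3$ at negligible distance from $\fs$.

None of the data need be near $N$, so a base point has to be constructed. We do this by minimizing the norm of a tensor over its orbit, following Kempf and Ness \cite{KN}. For $A\in P(n)$ put
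\[
J_A(q)=\tr(q^{-1}A+qA^{-1}).
\]

\begin{lemma}\label{lem:convex}
Let $T\in R$ and $\tau>0$, and define $F(gg\tran)=|g^{-1}\cdot T|^2+\tau J_A(gg\tran)$. On any totally geodesic submanifold through $I$, the function $F$ has a unique minimum, and gradient descent from $I$ gains one bit of it every $O(F(I)/\tau)$ steps.
\end{lemma}

\begin{proof}
Along a unit speed geodesic, both terms of $F$ are nonnegative combinations of functions $e^{ct}$ with $|c|\le4$. Also $J_A''\ge2$, because $B+B^{-1}\ge2I$ for $B\in P(n)$. Thus $|F'|\le4F$ and $2\tau\le F''\le16F$. The lower bound gives $|\nabla F|^2\ge4\tau(F-\min F)$, and shows that $F-\min F$ is at least $\tau$ times the squared distance to the minimum. The upper bounds show that a gradient step of size $c/F(I)$, for a small constant $c$, lowers $F$ by at least $c|\nabla F|^2/2F(I)$.
\end{proof}

\begin{proposition}\label{prop:curved}
One can compute $q\in M$ with $\|q^{\pm1}\|\lesssim1$ and, after moving $q$ to $I$, a self-adjoint subalgebra $\hat\fs=h\fs h^{-1}$, where $h\in G$ and $|h-I|$ is negligible.
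\end{proposition}

\begin{proof}
Let $\Pi\in\mathrm{End}(\gl(n))\simeq R$ be the projection onto $E_3$ along its orthogonal complement for the form $\tr xy$. The corresponding projection for $\fs$ becomes an orthogonal projection when $p$ is moved to $I$. So $\Pi$ is well defined and at negligible distance from it. For $g\in G$ the operator $\Pi_g=g^{-1}\cdot\Pi$ is idempotent, and hence
\[
f(gg\tran):=|\Pi_g|^2-\dim\fs=\tfrac12|\Pi_g-\Pi_g^*|^2\ge0 .
\]
Moreover $f(p)\le\tau$ for a negligible number $\tau=L^C\eta^c$. Let $q$ minimize $f+\tau J_I$ on $M$. Then
\[
f(q)+\tau J_I(q)\le\tau(1+2n\kappa).
\]
Thus $\|q^{\pm1}\|\lesssim1$ and $f(q)$ is negligible. After moving $q$ to $I$, the ranges of $\Pi$ and $\Pi^*$ are $E_3$ and $E_3\tran$, so these are at negligible distance. Apply Proposition \ref{prop:round} with $\theta x=-x\tran$.
\end{proof}

Two kinds of change of coordinates occur here and below. The algorithm applies known elements $g\in G$ with $\|g^{\pm1}\|\lesssim1$ to the data. These preserve the noise model, since $W$ has a $K$-invariant law. In the analysis we also replace $X$ and $N$ by $h\cdot X$ and $h\cdot N$, where $|h-I|$ is negligible. This changes the moments negligibly, and we account for its effect on $Y$ in the last step. We may therefore assume from now on that $\fs$ is known and self-adjoint.

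\subsection{Finding the flat factor}

Let $\fg_0$ be the centralizer of $\fs$ in $\fg$, and put $\fp_0=\fg_0\cap\fp$, $M_0=\exp\fp_0$ and $\fm_c=\fs\cap\fp$. By (\ref{eq:stable}), each $X\in N$ normalizes $\fs$, and hence so does $\log X$. The normalizer of $\fs$ in $\fg$ is $\fs\oplus\fg_0$. It follows that $N$ lies in the Riemannian product $\exp\fm_c\times M_0$. As $N$ is invariant under the group generated by $\fs$, it equals $\exp\fm_c\times N_0$, where $N_0\subset M_0$ is totally geodesic. It is flat because $[\fh,\fh]=\fs$. We write
\[
X=X_ce^\xi,\qquad X_c\in\exp\fm_c,\quad e^\xi\in N_0 .
\]

\begin{lemma}\label{lem:centre}
Let $A=\E X$. The minimum of $J_A$ on $M_0$ lies in every maximal flat of $M_0$ that contains $N_0$.
\end{lemma}

\begin{proof}
Take the minimum of $J_A$ on such a flat, and move it to $I$ by an element of $\exp\fp_0$. The flat becomes $\exp\fa$, with $\fa$ maximal abelian in $\fp_0$. Now $X$ commutes with $\fa$, and hence so does $A^{-1}-A$. The gradient of $J_A$ on $M_0$ at $I$ is the orthogonal projection of $A^{-1}-A$ to $\fg_0$. This projection commutes with $\ad\fa$, so the gradient centralizes $\fa$ and therefore lies in $\fa$. It is also orthogonal to $\fa$, so it vanishes.
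\end{proof}

The minimum $q$ satisfies $J_A(q)\le J_A(I)\lesssim1$, so $\|q^{\pm1}\|\lesssim1$. By strong convexity it changes negligibly when $A$ is replaced by its estimate. We compute it by Lemma \ref{lem:convex} and change coordinates as above. We may then assume that $N_0=\exp\ff$, where $\ff$ is an affine subspace of an unknown maximal abelian subspace $\fa\subset\fp_0$. Karcher means and logarithms split over products, so the covariance of $\xi$ is at least $\gamma$ in the directions of $\ff$.

The data need not determine $\fa$, but any maximal flat that passes close to $N_0$ will do. We find one from a random combination of commuting matrices, as in \cite{HK}.

\begin{lemma}\label{lem:flat}
One can compute a maximal abelian subspace $\hat\fa\subset\fp_0$ such that $\dist(\xi,\hat\fa)$ is negligible, uniformly on the support of $X$.
\end{lemma}

\begin{proof}
Let $x$ be the orthogonal projection of $X$ to $\fp_0$. As in the last proof, $x\in\fa$. Let $\alpha$ be a root of $(\fg_0,\fa)$ and $z$ a unit root vector. Then $Xz=e^{\alpha(\xi)}zX$ and $[z,z\tran]\in\fp_0$, so
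\[
\alpha(x)=\langle x,[z,z\tran]\rangle=\langle X,[z,z\tran]\rangle=(e^{\alpha(\xi)}-1)\tr(zXz\tran).
\]
As $e^{|\alpha(\xi)|}\le\|X\|\|X^{-1}\|$, this gives $|\alpha(\xi)|\lesssim|\alpha(x)|$.

Let $\Sigma=\E\,x\otimes x$, let $\omega$ be a standard Gaussian vector in $\fp_0$, and put $b=\Sigma^{1/2}\omega\in\fa$. Each $\alpha(b)$ is a centred Gaussian of variance $\E\alpha(x)^2$, and there are at most $n^2$ roots. With probability at least $1-\delta/10$ we therefore have $|\omega|\lesssim1$ and
\[
\E\,\alpha(\xi)^2\lesssim\alpha(b)^2\quad\text{for all }\alpha .
\]
The square root is H\"older continuous on positive semidefinite operators. So the estimated second moments give $\hat b\in\fp_0$ with $|\hat b-b|$ negligible. Let $\hat\fa$ be any maximal abelian subspace of $\fp_0$ containing $\hat b$.

For a unit vector $u\in\hat\fa$, the root decomposition with respect to $\fa$ gives
\[
\E|[\xi,u]|^2\lesssim|[b,u]|^2=|[b-\hat b,u]|^2,
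\]
which is negligible. Every root of $(\fg_0,\hat\fa)$ has squared length at least $n^{-3}$, by the $\mathfrak{sl}(2)$ argument of Lemma \ref{lem:casimir}. Summing over an orthonormal basis of $\hat\fa$ therefore shows that $\E\dist(\xi,\hat\fa)^2$ is negligible. By the covariance bound, the projection to $\hat\fa^\perp$ is negligible on $\E\xi$ and on the unit directions of $\ff$. Since $|\xi|\le|\log X|\lesssim1$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
It remains to estimate the mean and covariance of $\xi$. Let $U_j\subset\R^n$ be the joint eigenspaces of $\hat\fa$, with orthogonal projections $P_j$. For $B\in P(n)$ let $B_j$ be its compression to $U_j$, and put
\[
\ell(B)=\sum_j\frac{\log\det B_j}{\dim U_j}\,P_j .
\]
Let $\xi'$ be the projection of $\xi$ to $\hat\fa$, let $X'=X_ce^{\xi'}$, and let $Y'=X'^{1/2}WX'^{1/2}$. The matrix $X_c$ preserves each $U_j$, and has determinant 1 there because $\fs$ is semisimple. Hence
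\begin{equation}\label{eq:additive}
\ell(Y')=\xi'+\ell(W),
\end{equation}
and the two terms on the right are independent.

We may realize an observation from the second half of the data as $Y=h\cdot Y'$. Here $h\in G$ combines $X^{1/2}X'^{-1/2}$ with the earlier corrections, and $|h-I|$ is uniformly negligible. Write $\cond B=\|B\|\|B^{-1}\|$. For every vector $u$,
\[
|Y'^{1/2}h\tran u|\le\big(1+(\cond Y')^{1/2}\|h-I\|\big)\,|Y'^{1/2}u|,
\]
and similarly with $Y$ and $Y'$ exchanged. Thus $(1+t)^{-2}Y'\le Y\le(1+t)^2Y'$ with $t\lesssim(\cond W)^{1/2}|h-I|$, and so
\[
|\ell(Y)-\ell(Y')|^2\lesssim\log^2(1+t)\lesssim t^{1/4}.
\]
The expectation of this is negligible, since $\E(\cond W)^{1/8}\lesssim1$ by the Cauchy--Schwarz inequality.

Both $\ell(Y)$ and $\ell(W)$ have fourth moments $\lesssim1$. By (\ref{eq:additive}), the differences of their sample means and of their sample covariances estimate the mean and covariance of $\xi$ with negligible error. Project both estimates to $\hat\fa$. Let $\hat\xi$ be the resulting mean, and let $\hat\ff$ be the affine space through $\hat\xi$ spanned by the eigenvectors of the covariance with eigenvalue at least $\gamma/2$. We return
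\[
\hat N=\exp\fm_c\times\exp\hat\ff,
\]
which is totally geodesic in $M$.

The element $g=e^{\hat\xi/2}e^{-\E\xi/2}$ commutes with $\fs$ and is at negligible distance from $I$. It carries the curved factor of $N$ through the Karcher mean to a curved factor of $\hat N$. The remaining principal angles are those between the directions of $\ff$ and $\hat\ff$, which are negligible. Undoing the changes of coordinates preserves these statements.
\end{proof}

Only this last step uses more than the first four moments. It is also the only one that needs the observed matrices to be invertible.

\begin{corollary}\label{cor:four}
Let $M=P(n)$, and suppose that each copy of $X$ is seen only through four independent centred Gaussian vectors $z_1,\dots,z_4$ with covariance $X$. Under the bounds of Theorem \ref{thm:pos}, one can compute a totally geodesic submanifold that contains an $\hat N$ which is $\varepsilon$-close to $N$, and that has the same curved factor as $\hat N$.
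\end{corollary}

\begin{proof}
For $j\le4$ the tensor $z_1z_1\tran\otimes\dots\otimes z_jz_j\tran$ has mean $\E X^{\otimes j}$ and variance $\lesssim1$. Use this in place of Lemma \ref{lem:moments}, stop after Lemma \ref{lem:flat}, and return $\exp\fm_c\times\exp\hat\fa$. To obtain $\hat N$, project $\ff$ to $\hat\fa$.
\end{proof}

\begin{example}\rm
Let $n=ab$ and $N=\{g\cdot(A\otimes B)\colon A\in P(a),\ B\in P(b)\}$, with $a$, $b$ and $g$ unknown. Here $\fs\simeq\mathfrak{sl}(a,\R)\oplus\mathfrak{sl}(b,\R)$ and $\fp_0=\R I$, so the submanifold computed in Corollary \ref{cor:four} is itself $\varepsilon$-close to $N$. A hidden Kronecker factorization is thus found from four vectors per matrix, by an algorithm that was not told to look for one.
\end{example}

\section{Grassmannians}\label{sec:grass}

On a compact space the noise must be restricted, since uniform noise erases the data. We allow only small perturbations, and ask how few points are needed. The answer comes from a bound on characters. For $S\in G(k,n)$ let $\pi(S)T=(S\otimes S)T(S\otimes S)$, which is a symmetric involution of $R$.

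\begin{lemma}\label{lem:character}
Let $S$ be uniformly distributed on $N$. Then $\E\pi(S)$ has norm at most $1-1/\rho(N)$ on the orthogonal complement of $R^\fs$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group generated by the reflections in $N$. It contains $\exp\fh$, normalizes $\fs$, and acts transitively on $N$ preserving its measure. Split the complement of $R^\fs$ into irreducible $\Gamma$-modules $U$. On each of them $\E\pi(S)$ is symmetric and commutes with $\Gamma$. It is therefore the scalar
\[
(\dim U_+-\dim U_-)/\dim U,
\]
where $U_\pm$ are the eigenspaces of $\pi(S_0)$ for any fixed $S_0\in N$.

Let $\fs_j$ be the transvection algebra of an irreducible factor of $N$ that acts nontrivially on $U$, and let $\fm_j$ be its Lie triple system at $S_0$. The operator $\Omega$ of $\fs_j$ commutes with $\Gamma$, so it is a scalar $c>0$ on $U$. The algebra $\fs_j$ is either simple or a sum of two simple ideals exchanged by $S_0$. Hence all its unit vectors act on $U$ with the same squared Frobenius norm, namely $c\dim U/\dim\fs_j$.

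Each $v\in\fm_j$ acts as a skew operator that exchanges $U_+$ and $U_-$, so its restrictions to them have equal norms. Summing over an orthonormal basis of $\fm_j$ gives
\[
c\dim U\,\frac{\dim\fm_j}{\dim\fs_j}=2\sum_v\big|v|_{U_\pm}\big|^2\le2c\dim U_\pm .
\]
Thus $\dim U_\pm\ge\dim U/2\rho(N)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grass}]
Write $\rho=\rho(N)$, so that $\rho\le n^2$, and let $A=d^{-1}\sum_i\pi(X_i)$. The matrix Chernoff inequality \cite{Tro} states that if a sum of independent random orthogonal projections of $\R^D$ has expectation at least $\mu I$, then it is at least $\mu I/2$ except with probability $De^{-\mu/8}$. We apply it to the projections $(I\pm\pi(X_i))/2$ on the complement of $R^\fs$, as in the usual proof of the Alon--Roichman theorem. By Lemma \ref{lem:character} we can take $\mu=d/2\rho$. So with probability at least $1-\delta$, the norm of $A$ on that complement is at most $1-1/2\rho$.

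For the empirical law of the $X_i$, the form (\ref{eq:delta}) is $\Delta(T)=|T|^2-|AT|^2$. It therefore satisfies (\ref{eq:gap}). The form $\hat\Delta$ built from the $Y_i$ has $\|\hat\Delta-\Delta\|\lesssim\eta$. Since $X_1$ normalizes $\fs$, Propositions \ref{prop:svd} and \ref{prop:round} apply with $\theta=\Ad Y_1$. They give an algebra $\hat\fs=h\fs h^{-1}$ normalized by $Y_1$. We return the orbit of $Y_1$ under $\exp\hat\fs$.

The reflection $S=h^{-1}Y_1h$ normalizes $\fs$ and is at negligible distance from $X_1$. Write $SX_1=e^{2\zeta}$ with $\zeta$ negligible. Then $\zeta$ anticommutes with $X_1$, so $S=e^\zeta X_1e^{-\zeta}$. Also $\ad\zeta=\frac12\log\Ad(SX_1)$ preserves $\fs$. Hence $g=he^\zeta$ carries $(\fs,X_1)$ to $(\hat\fs,Y_1)$. This proves part 1.

Now let $N'$ be totally geodesic and contain points $X_i'$ within $\eta$ of the $Y_i$, and use primes for its algebras. The form built from the $X_i'$ vanishes on $R^{\fh'}$ and differs negligibly from $\Delta$. By (\ref{eq:gap}), unit vectors of $R^{\fh'}$ are at negligible distance from $R^\fs$. By Lemma \ref{lem:four}, unit vectors of $\fs$ are then at negligible distance from $\fs'+Z'$, and hence from $\fs'$ by Lemma \ref{lem:casimir}(2).

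If such a vector $\xi$ anticommutes with $X_1$, and $\xi'\in\fs'$ is close to it, then $\frac12(\xi'-X_1'\xi'X_1')$ is also close to it. This matrix lies in the Lie triple system of $N'$ at $X_1'$. So the Lie triple system of $N_c$ projects injectively to that of $N'$, which proves part 2.
\end{proof}

The distribution of the $X_i$ was used only to establish (\ref{eq:gap}). The conclusions hold for any points of $N$ that satisfy that inequality.

\begin{example}\rm
For $\R P^m\subset G(1,n)$ we have $\rho=(m+1)/2$. At least $m+1$ points are needed to determine it, so the bound on $d$ is sharp up to the logarithm. For $SO(m)\subset G(m,2m)$, embedded by taking graphs, we have $\rho=2$. An unknown copy of this submanifold has dimension about $n^2/8$, and is found from $O(\log n)$ points. Any method that spans the tangent space by logarithms of the data needs about $n^2/8$.
\end{example}

\section{Tori}\label{sec:tori}

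Theorem \ref{thm:grass} does not find the flat factor. In a torus this is the problem of choosing resonance relations, which is treated in \cite[\S5.1]{MMC} by testing all relations with small coefficients. We show that it contains the learning with errors problem of Regev \cite{Reg}.

Let $n=2m+2$. Embed $(\R/\Z)^{m+1}$ in $G(m+1,n)$ by sending $t$ to the direct sum of the lines at angles $\pi t_j$ in $m+1$ orthogonal planes. For $s\in\Z^m$ let $N_s$ be the subtorus $t_{m+1}=\sum_{j\le m}s_jt_j$.

\begin{theorem}
Suppose that there are a constant $C$ and a randomized polynomial-time algorithm that does the following for all $m$ and all $s$ with $\max_j|s_j|\le m$. Given $n^C$ independent uniform points of $N_s$, each moved by at most $n^{-C}$, it finds the transvection algebra of $N_s$ to within an angle $n^{-4}$, with probability at least $\frac23$. Then a polynomial-time quantum algorithm approximates the length of the shortest vector in every lattice to within a factor polynomial in its dimension.
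\end{theorem}

\begin{proof}
Let $q$ be a prime between $10n^{C+2}$ and $20n^{C+2}$. Learning with errors is the problem of finding $s$ from pairs
\[
(a,\,b=\langle a,s\rangle+e\bmod q),
\]
where $a$ is uniform in $(\Z/q\Z)^m$ and $e$ is a rounded Gaussian of width $3\sqrt m$. By \cite[Theorem 1.1]{Reg}, a polynomial-time solution gives the stated quantum algorithm. By \cite{ACPS} we may assume that the entries of $s$ have the same law as $e$. Then all these entries and errors are at most $m$ in modulus, except with exponentially small probability.

For each pair choose $u$ uniformly in $[0,1)^m$, and form the point $(a+u,b)/q$ of the torus. Its first $m$ coordinates are uniform. Its last coordinate differs from that of the corresponding point of $N_s$ by at most $|e-\langle u,s\rangle|/q\le2m^2/q$, so the two reflections differ by less than $n^{-C}$. The algorithm therefore finds the hyperplane orthogonal to $(s,-1)$ to within an angle $n^{-4}$. As $|s|^2\le m^3$, we recover $s$ by rounding.
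\end{proof}

Thus, unless these lattice problems are easy, compact and noncompact spaces behave differently. Flats in $P(n)$ can be found through noise of any polynomial size, while flats in $G(k,n)$ cannot be found even through polynomially small noise. We do not know whether the curved factor in a Grassmannian can be located efficiently when every principal angle is perturbed by a small constant.

\appendix

\section{Proof of the rounding step}

We begin with a quantitative form of Whitehead's first lemma. For a linear map $\phi\colon\fs\to\fg/\fs$, put $d\phi(x,y)=x\cdot\phi(y)-y\cdot\phi(x)-\phi([x,y])$.

\begin{lemma}\label{lem:whitehead}
If $\fs$ is semisimple and well conditioned, there is a $\xi\in\fg/\fs$ with $|\xi|\lesssim|\phi|$ and $|\phi(x)-x\cdot\xi|\lesssim|d\phi||x|$ for all $x\in\fs$.
\end{lemma}

\begin{proof}
Assume that $\fs$ is self-adjoint, and treat separately the components of $\phi$ in the kernel and in the range of $\Omega$. For the first, $d\phi(x,y)=-\phi([x,y])$, so $|\phi|\lesssim|d\phi|$ by Lemma \ref{lem:casimir}(2). For the second, the invariance of $\sum_ae_a\tran\otimes e_a$ gives
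\[
\sum_ae_a\tran\cdot d\phi(e_a,x)=\Omega\phi(x)-x\cdot\sum_ae_a\tran\cdot\phi(e_a).
\]
Take $\xi=\Omega^{-1}\sum_ae_a\tran\cdot\phi(e_a)$ and use Lemma \ref{lem:casimir}(1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
For a subspace $E\subset\fg$ of dimension $\dim\fs$, with orthogonal projection $P_E$, define
\[
\Psi(E)(x,y)=(I-P_E)[P_Ex,P_Ey],\qquad f=|\Psi|^2 .
\]
The zeros of $\Psi$ are the subalgebras, its first two derivatives are $\lesssim1$, and $f$ is $\theta$-invariant. We work in a ball of radius $L^{-C}$ about $\fs$, with $C$ sufficiently large.

We first bound the distance to the zeros. Suppose that $E$ is at a small distance $t$ from $\fs_1=h\fs h^{-1}$, where $h\in G$ and $|h-I|\le\frac12$. Then $E$ is the graph of a map $\phi\colon\fs_1\to\fg/\fs_1$, and expanding $\Psi$ gives $|d\phi|\lesssim|\Psi(E)|+t^2$. Lift the vector $\xi$ of Lemma \ref{lem:whitehead} to $\fg$, with $|\xi|\lesssim t$. The distance from $E$ to $e^{-\xi}\fs_1e^\xi$ is at most $B(|\Psi(E)|+t^2)$, where $B\lesssim1$. This is at most $t/2$ as long as $4B|\Psi(E)|\le t\le1/4B$. Starting from $\fs_1=\fs$ and repeating, we obtain $h\in G$ with
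\begin{equation}\label{eq:errorbound}
|h-I|\lesssim\dist(E,\fs),\qquad\dist(E,h\fs h^{-1})\lesssim|\Psi(E)| .
\end{equation}

Let $v$ be the initial velocity of the shortest geodesic from $E$ to $h\fs h^{-1}$, parameterized on $[0,1]$. Taylor's theorem gives $|\Psi(E)+D\Psi(E)v|\lesssim|v|^2\lesssim|\Psi(E)|^2$. In our ball this implies $Df(E)v\le-f(E)$, and hence $|\nabla f|^2\gtrsim f$. Gradient descent on $f$, with a suitable inverse polynomial step size, therefore multiplies $f$ by at most $1-L^{-C'}$ at each step. Each step has length $\lesssim\sqrt f$. So if the descent starts at negligible distance from $\fs$, it travels a negligible distance and converges to a zero of $\Psi$. By (\ref{eq:errorbound}) that zero is $h\fs h^{-1}$ with $|h-I|$ negligible.

Finally, start the descent at the span of the eigenvectors of $\frac12(P_E+\theta P_E\theta)$ with eigenvalue greater than $\frac12$. This subspace is $\theta$-invariant and at negligible distance from $\fs$. As $f$ is $\theta$-invariant, so are all the iterates and their limit.
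\end{proof}

\end{document}
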